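# A Finite Asymptotic Description of Convex Semialgebraic Mixed-Integer Programs with Algebraic or Generic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex semialgebraic mixed-integer programs whose constraints depend monotonically on any number of positive parameters, such as bounds and tolerances. The data are real algebraic, or are real and lie outside a null set. We show that finitely many rational hyperplanes divide the space of logarithms of the parameters into open cones with the following property. As the logarithms tend to infinity in directions interior to one cone, the solutions are confined to a fixed finite list of rational affine subspaces, the relative integrality gap on each subspace tends to zero, and the number of feasible integer vectors is zero, infinite, or asymptotic to a single monomial in the parameters. For linear programs the hyperplanes depend only on the dimensions. For algebraic data the hyperplanes, subspaces and exponents are computable, although we obtain no effective threshold from which the description applies. As a consequence, the region attainable by any number of quasiconvex semialgebraic objectives is asymptotically polyhedral on a logarithmic scale.

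## 1. Introduction

In linear programming, one finite list of points serves for all objective functions. Meyer [12] proved that this remains true for mixed-integer programs with rational data, and that it can fail otherwise. If $\alpha>0$ is irrational, the problem

$$(P)\qquad \text{minimize } \alpha x_1-x_2\quad\text{subject to}\quad \alpha x_1-x_2\ge0,\quad x_1\ge1,\quad x_2\ge 0,\quad x\text{ integer}$$

has infimum $0$ and no optimal solution. Meyer and Qi [13] showed that a feasible and bounded linear program in nonnegative mixed-integer variables can fail in this way only if it has infinitely many extreme points. Later work gives conditions for closedness and polyhedrality of integer hulls [6], for attainment with quadratic constraints [5], and for a finite integrality gap [10].

We ask what finite structure remains when such conditions fail. To approach the infimum of $(P)$, one must tighten a tolerance while relaxing a bound. In general, we therefore consider the constraints

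$$(M_t)\qquad (x,y)\in X,\qquad g_i(x,y)\le t_i\quad(i=1,\dots,k),\qquad x\text{ integer}.$$

Here $X\subset\mathbb R^n\times\mathbb R^m$ is convex, the $g_i$ are quasiconvex, and all are semialgebraic. Each $t_i>0$ may tend to $0$ or to $\infty$ at its own rate. Let $K(t)\subset\mathbb R^n$ be the projection of the continuous relaxation, and let $N(t)$ be the number of integer points in $K(t)$.

Our main result is that, for algebraic data and for almost all real data, all rates off finitely many hyperplanes fall into finitely many regimes. In each regime, integrality is asymptotically equivalent to one fixed finite disjunction of linear equations, and $N(t)$ is $0$, $\infty$, or $(1+o(1))\,c\,t_1^{a_1}\cdots t_k^{a_k}$.

Several earlier results are close to this one.

- For rational polytopes with an integer right-hand side, the number of integer points is a piecewise quasi-polynomial [15].
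- For semialgebraic families, Barroero and Widmer [2] compare the count with the volume. Their error term involves the volumes of projections, and it can exceed the main term for the thin sets that arise from $(P)$. Widmer [16] treats thin sets with prescribed axes under a Diophantine hypothesis on the lattice.
- Khachiyan and Porkolab [9] bound the size of an integer point in a single convex semialgebraic set.
- For symmetric boxes with fixed algebraic axes, the parametric Subspace Theorem of Schmidt [14] and Faltings and Wüstholz [7] gives the exponents of the successive minima. Breuillard and de Saxcé [4] extend this to almost all points of manifolds, and show that the exponents are piecewise linear in the rates.

Our degree function and our use of the Subspace Theorem are adapted from [4, 7]. The recursion on hyperplanes goes back to Lenstra [11].

Two obstacles separate those results from ours. The sets $K(t)$ have curved boundaries, and their centers and axes move with $t$. Moreover, exponents of successive minima do not decide feasibility when an exponent is zero. We show that monotonicity removes both obstacles. It forces a fixed system of axes, and it forces a zero exponent on an open set of rates to come from a bounded integer-valued affine function.

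Section 2 contains an example, and Section 3 the main theorem. Section 4 treats linear programs and Section 5 treats computation. Section 6 gives two consequences, and Section 7 poses a question.

## 2. An Example

Meyer and Qi [13] consider the nonnegative solutions of $\alpha x_1=x_2+x_3$ with $x_1,x_2$ integer. Adding the bounds $x_1\le t_1$ and $x_3\le t_2$ gives

$$K(t)=\{(x_1,x_2)\mid 0\le x_1\le t_1,\ x_2\ge0,\ 0\le\alpha x_1-x_2\le t_2\}.$$

**Example.** Let $\alpha>0$ be an algebraic irrational, and let $t_i=e^{sw_i}$. As $s\to\infty$,

$$
\begin{aligned}
N(t)&\sim \alpha t_1^2/2 &&\text{if } 0<w_1<w_2,\\
N(t)&\sim t_1t_2 &&\text{if } |w_2|<w_1,\\
N(t)&=1 \text{ for large } s&&\text{if } w_1<0\text{ or }w_1+w_2<0.
\end{aligned}\tag{2.1}
$$

The last line follows from Roth's theorem. The other two are checked at the end of Section 3.

The volume alone does not predict the count. Take a second copy of the system, with variables $x'$ and parameters $t_3,t_4$, and require $x_1+x_1'\ge1$. Suppose that $|w_2|<w_1$ and $0<w_3<-w_4$. For large $s$, all solutions lie in the plane $x'=0$, and their number is asymptotic to $t_1t_2$. The volume is asymptotic to $t_1t_2t_3t_4$, which may tend to zero.

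Some rates must be excluded. Return to one copy, with $\alpha=\sqrt2$ and $t=(\tau,1/\tau)$. A nonnegative integer point with $D=2x_1^2-x_2^2>0$ is counted exactly when
$$x_1\le\tau\le(\sqrt2x_1+x_2)/D.$$
This forces $D\in\{1,2\}$. The solutions of each of these two Pell equations form a sequence with limiting ratio $3+2\sqrt2$. The corresponding intervals of $\log\tau$ have lengths tending to $\log(2\sqrt2)$ and $\log\sqrt2$. Since $4<3+2\sqrt2$, both $N=1$ and $N\ge2$ occur for arbitrarily large $\tau$.

Some real data must also be excluded. Let $\alpha=\sum_{j\ge1}2^{-j!}$, $q=2^{j!}$ and $p=\lfloor\alpha q\rfloor$, so that $0<\alpha q-p<2q^{-j}$. For any $\sigma>1$ and large $j$, the set $K(q^2,q^{-2\sigma})$ contains the points $i(q,p)$ for $1\le i\le q$. These lie on a different line for each $j$. Thus the area tends to zero, yet no finite list of lines contains the solutions.

## 3. A Finite Description

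We use the standard properties of semialgebraic sets [3]: quantifier elimination, cell decomposition, semialgebraic choice, and Puiseux expansion of curves.

A real closed field $F\subset\mathbb R$ is *admissible* if the Subspace Theorem holds over it. This means the following. For any independent linear forms $L_1,\dots,L_d$ on $\mathbb R^d$ with coefficients in $F$, and any $\varepsilon>0$, all but finitely many nonzero $x\in\mathbb Z^d$ with $\prod_j|L_j(x)|\le|x|^{-\varepsilon}$ lie in a finite union of proper rational subspaces. Lemma 1 shows that this covers algebraic data and almost all real data.

A *monotone family over $F$* is a family of convex sets $K(t)\subset\mathbb R^n$, $t\in\mathbb R_{>0}^k$, such that $K(t)\subset K(t')$ whenever $t\le t'$, and $\{(t,x)\mid x\in K(t)\}$ is semialgebraic over $F$. The sets need not be closed, bounded or nonempty. We put $N(t)=\#(K(t)\cap\mathbb Z^n)$.

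A *flat* is the affine hull of a nonempty set of integer points. Volume in a flat is normalized so that its integer points have density one. In particular, a point has volume one.

An *arrangement* is a finite set of rational hyperplanes through the origin of $\mathbb R^k$, including the coordinate hyperplanes. The components of its complement are its *chambers*. We write $e^w=(e^{w_1},\dots,e^{w_k})$ and $t^a=\prod t_i^{a_i}$.

A statement holds *eventually in* a chamber $C$ if, for each compact $W\subset C$, there is an $s_0$ such that it holds at $t=e^{sw}$ for all $w\in W$ and $s\ge s_0$. Limits and the symbol $\sim$ refer to $s\to\infty$, uniformly on each $W$. The symbol $\asymp$ means that a ratio eventually lies between two positive constants independent of $W$. All such statements persist when hyperplanes are added to the arrangement.

**Theorem 1.** *Let $K(t)$ be a monotone family over an admissible field. There is an arrangement, and for each chamber $C$ there are flats $H_1,\dots,H_r$ ($r\ge0$), none containing another, such that the sets $K_i(t)=K(t)\cap H_i$ have the following properties.*

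*(i) Eventually in $C$, every integer point of $K(t)$ lies in some $H_i$, and every $K_i(t)$ has nonempty interior in $H_i$.*

*(ii) For each compact $W\subset C$ there is a $\delta>0$ with the following property. Let $t=e^{sw}$, with $w\in W$ and $s$ large, and let $\eta=e^{-\delta s}$. Then for every $i$ and every $x\in K_i(t)$, the set $(1-\eta)x+\eta K_i(t)$ contains an integer point.*

*(iii) If $r=0$, then eventually $N(t)=0$. Otherwise, either eventually $N(t)=\infty$, or*

$$N(t)=(1+O(\eta))\sum_{i=1}^r\operatorname{vol}K_i(t)\ \sim\ c\,t^a,\tag{3.1}$$

*where $c>0$ and $a\in\mathbb Q^k_{\ge0}$ depend only on the family and on $C$.*

Part (ii) bounds the integrality gap for all objectives at once. Let $X_i(t)$ be the part of the relaxation of $(M_t)$ on which $x\in H_i$. For every $z\in X_i(t)$, the integer point in (ii) lifts to a feasible point

$$z'\in(1-\eta)z+\eta X_i(t).\tag{3.2}$$

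If $f$ is convex and bounded on $X_i(t)$, then $f(z')-f(z)$ is at most $\eta$ times the range of $f$ on $X_i(t)$.

The proof uses five lemmas.

**Lemma 1.** *The field of real algebraic numbers is admissible. For almost every $\theta\in\mathbb R^p$, so is the field $F_\theta$ of real numbers algebraic over $\mathbb Q(\theta)$.*

*Proof.* The first statement is Schmidt's Subspace Theorem [14].

For the second we use [4, Theorem 1]. Let $\phi:U\to GL_d(\mathbb R)$ be an analytic map on a connected open set, whose image is a submanifold with Zariski closure defined over $\overline{\mathbb Q}$. That theorem states that, for almost every $\theta\in U$, the conclusion of the Subspace Theorem holds for the rows of $\phi(\theta)$ and every $\varepsilon>0$.

Consider the pairs $(U,\phi)$ in which $U$ is an open rational box, $\phi$ is analytic and semialgebraic over $\mathbb Q$, and $\phi(U)$ is a submanifold. Algebraic points are dense in $\phi(U)$, so the theorem applies. There are countably many pairs. Remove their exceptional null sets, and also all $\theta$ with algebraically dependent coordinates.

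For any remaining $\theta$, each matrix in $GL_d(F_\theta)$ equals $\phi(\theta)$ for some $\phi$ semialgebraic over $\mathbb Q$. Since $\theta$ lies on no rational hypersurface, $\phi$ is analytic and of constant rank near $\theta$. Its restriction to a small box is therefore one of our pairs. □

We use admissibility in the following form.

**(S)** Let $L_1,\dots,L_d$ be independent forms over $F$, let $s_\nu\to\infty$, and let $x_\nu\in\mathbb Z^d\setminus\{0\}$. Suppose that $|x_\nu|=O(e^{As_\nu})$ and $\prod_j|L_j(x_\nu)|=O(e^{-\beta s_\nu})$, with $A,\beta>0$. Then one proper rational subspace contains $x_\nu$ for infinitely many $\nu$.

Indeed, the hypothesis is impossible for $d=1$. For $d\ge2$, take $\varepsilon=\beta/(2A)$, and note that each exceptional vector spans a proper subspace.

The next lemma is a Newton polygon argument, of the kind used for logarithmic limit sets [1].

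**Lemma 2.** *Let $\varphi_b(t)\in[0,\infty]$ be semialgebraic in $(b,t)$. There are an arrangement and a finite set $\mathcal L\subset\mathbb Q^k$ with the following property. For every $b$ and every chamber, $\varphi_b$ is eventually $0$, is eventually $\infty$, or satisfies $\varphi_b(t)\sim c\,t^\ell$ with $c>0$ and $\ell\in\mathcal L$.*

*Proof.* For each $b$ there are nonzero polynomials $Q(t)$ and $P(t,y)$ as follows. On each component of $\{Q\ne0\}$, the function $\varphi_b$ is identically $0$, is identically $\infty$, or is a positive continuous solution of $P(t,\varphi_b(t))=0$. By quantifier elimination, their degrees are at most some $D\ge1$ independent of $b$.

Take all hyperplanes that have an integer normal with entries at most $2D^2$ in absolute value, and fix a chamber $C$. In $C$, every nonzero polynomial in $t$ of degree at most $D$ is asymptotic to one of its terms. In particular, eventually $Q\ne0$.

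For compact convex $W\subset C$, the set $\{e^{sw}\mid w\in W,\ s\ge s_0\}$ is connected. Two such sets meet whenever their sets $W$ are nested. Hence anything that is eventually locally constant in $C$ is eventually constant. In particular, $t$ eventually lies in one component of $\{Q\ne0\}$.

It remains to treat the positive continuous case. Write $P=\sum_jP_j(t)y^j$, where $P_j\sim c_jt^{m_j}$ for each nonzero $P_j$. At a positive root, the two largest terms have comparable absolute values. So $\log\varphi_b(t)$ is within a fixed constant of one of the numbers $\ell_{ij}\cdot\log t$, where $\ell_{ij}=(m_i-m_j)/(j-i)$. Distinct vectors $\ell_{ij}$ define strictly ordered linear forms on $C$. By continuity, a single one, say $\ell$, eventually applies.

Thus $y=\varphi_b(t)t^{-\ell}$ eventually lies in a compact subset of $(0,\infty)$, and
$$\sum_jc_j(1+o(1))\,t^{m_j+j\ell}y^j=0.$$
The exponents $m_j+j\ell$ are equal or strictly ordered on $C$. Dividing by the largest monomial shows that $y$ approaches the set of roots of a fixed nonzero polynomial. By continuity it converges to one root. □

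Let $E\cong\mathbb R^{n+1}$ be the space of affine functions on $\mathbb R^n$, with the Euclidean norm on coefficients. Put

$$h_t(u)=\sup_{x\in K(t)}|u(x)|,\qquad E^0(t)=\{u\mid h_t(u)=0\},\qquad E^{\rm fin}(t)=\{u\mid h_t(u)<\infty\},$$

where $h_t=0$ if $K(t)$ is empty. The set $K(t)$ has interior points exactly when $E^0(t)=0$. The following lemma supplies the fixed axes.

**Lemma 3.** *Let $K(t)$ be a monotone family over a real closed field $F\subset\mathbb R$. There is an arrangement such that, in each chamber $C$, the spaces $E^0(t)$ and $E^{\rm fin}(t)$ eventually equal fixed spaces $E^0$ and $E^{\rm fin}$.*

*Suppose that $E^0=0$, and let $E'$ be the span of the integer vectors in $E^{\rm fin}$. Then $E'$ has a basis $u_1,\dots,u_d$ over $F$, and there are $\ell_1,\dots,\ell_d\in\mathbb Q^k_{\ge0}$ with $\ell_1\cdot w\le\dots\le\ell_d\cdot w$ on $C$, such that*

$$h_t\Big(\sum_jb_ju_j\Big)\asymp\max_j|b_j|\,t^{\ell_j}\quad\text{uniformly in }b\ne0.\tag{3.3}$$

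*If $E'=E$, then $\operatorname{vol}K(t)\sim c\,t^{\ell_1+\dots+\ell_d}$ with $c>0$. Otherwise $K(t)$ is eventually unbounded.*

*Proof.* By Lemma 2, we may assume that the dimensions of $E^0(t)$ and $E^{\rm fin}(t)$ are eventually constant. Both spaces decrease as $t$ increases. Two nearby parameters lie below their coordinatewise maximum, which is also nearby. Nested spaces of equal dimension coincide, so both spaces are eventually locally constant, and hence eventually constant.

Now let $E^0=0$. Then $h_t$ is eventually a norm on $E'$. Let $U_t$ be its unit ball, and put

$$\sigma_j(t)=\inf_{V\subset E',\ \dim V=j}\ \ \sup_{u\in V,\ |u|=1}h_t(u).$$

Apply Lemma 2 to the $\sigma_j$, and to the family $h_t(u)$ with $u$ as parameter. Add hyperplanes so that the finitely many resulting exponents are strictly ordered on each chamber. We obtain $\sigma_j\sim c_jt^{\ell_j}$, with the $\ell_j$ in the required order. Since $\sigma_j$ is nondecreasing in each $t_i$ and $C$ is open, $\ell_j\ge0$.

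Apply the Courant–Fischer formula to the John ellipsoid of $U_t$. This gives an orthonormal basis $e_j(t)$ of $E'$ such that

$$h_t(e_j(t))\le d\,\sigma_j(t),\qquad \operatorname{vol}U_t\asymp t^{-(\ell_1+\dots+\ell_d)}.\tag{3.4}$$

We choose this basis semialgebraically over $F$.

We shall twice use an elementary fact. If $U\subset U'$ are symmetric convex bodies in $\mathbb R^d$, then

$$U'\subset\gamma_d\,\frac{\operatorname{vol}U'}{\operatorname{vol}U}\,U,\tag{3.5}$$

where $\gamma_d$ depends only on $d$. To see this, normalize so that $B\subset U\subset\sqrt dB$, where $B$ is the unit ball. If $x\in U'$, then $U'$ contains $\operatorname{conv}(B,\pm x)$, whose volume is at least a constant times $|x|$.

Fix an integer vector $w^0\in C$, and write $t(\tau)=e^{(\log\tau)w^0}$. For fixed $\lambda>0$, let $t''$ be the coordinatewise maximum of $t(\tau)$ and $t(\lambda\tau)$. The ball $U_{t''}$ lies in both $U_{t(\tau)}$ and $U_{t(\lambda\tau)}$. By (3.4), the three volumes are comparable. So (3.5) gives

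$$h_{t(\lambda\tau)}\asymp h_{t(\tau)}\quad\text{on }E',\text{ as }\tau\to\infty.\tag{3.6}$$

We now replace the moving basis by its limit, using Richardson extrapolation. For some integer $q\ge1$ and every $M\ge1$, there are Puiseux expansions

$$e_j(t(\tau))=u_j+\sum_{\mu=1}^{M-1}e_{j\mu}\tau^{-\mu/q}+O(\tau^{-M/q}).$$

The limits $u_j$ form an orthonormal basis of $E'$ with coordinates in $F$. Choose $M$ with $M/q\ge(\ell_d-\ell_1)\cdot w^0$. By the Vandermonde determinant, there are $\beta_0,\dots,\beta_{M-1}$ such that $\sum_i\beta_i2^{-i\mu/q}$ equals $1$ for $\mu=0$ and $0$ for $0<\mu<M$. Then

$$u_j=\sum_{i=0}^{M-1}\beta_i\,e_j(t(2^i\tau))+O(\tau^{-M/q}).$$

By (3.4) and (3.6), each term of the sum has $h_{t(\tau)}$-norm $O(\tau^{\ell_j\cdot w^0})$. So does the remainder, by the choice of $M$ and the inequality $h_t(u)\le\sigma_d(t)|u|$. Therefore

$$h_{t(\tau)}(u_j)=O(\tau^{\ell_j\cdot w^0}).\tag{3.7}$$

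The function $h_t(u_j)$ is asymptotic in $C$ to a monomial, whose exponent compares with $\ell_j$ in the same way throughout $C$. Hence, for some constant $\gamma$, eventually $h_t(u_j)\le\gamma t^{\ell_j}$ for all $j$. So $U_t$ contains the cross-polytope with vertices $\pm\gamma^{-1}t^{-\ell_j}u_j$. The two volumes are comparable by (3.4), and (3.5) gives (3.3).

Finally, $K(t)$ is eventually bounded if $E'=E$, and eventually unbounded otherwise. In the bounded case $d=n+1$. Let $B_t\subset\mathbb R^d$ be the closed convex hull of $0$ and the points $(t^{-\ell_j}u_j(x))_{j\le d}$, $x\in K(t)$. Its volume is a fixed positive multiple of $t^{-\sum\ell_j}\operatorname{vol}K(t)$.

By (3.3), the sets $B_t$ are eventually uniformly bounded, and $\operatorname{conv}(B_t\cup-B_t)$ contains a fixed ball. Apply Lemma 2 to their support functions, with the direction as parameter. In each new chamber these functions converge pointwise, so $B_t$ converges in the Hausdorff metric. The limit contains $0$ and spans $\mathbb R^d$, so it has positive volume. □

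The *lattice width* of a nonempty set $K$ is the infimum of $\sup_Kg-\inf_Kg$ over nonzero integer linear forms $g$. It is $\infty$ when $n=0$.

**Lemma 4.** *Let $F$ be admissible, and let $C$ be a chamber as in Lemma 3. If $E^0=0$, assume that every sum $\sum_{j\in J}\ell_j$ is the zero vector, is positive on $C$, or is negative on $C$. Then one of the following holds.*

*(a) The integer points of $K(t)$ eventually lie in a fixed finite union of proper flats.*

*(b) $E^0=0$, and for each compact $W\subset C$ there is a $\delta>0$ such that $K(e^{sw})$ has lattice width greater than $e^{2\delta s}$ for all $w\in W$ and all large $s$.*

*Proof.* The integer points of a proper affine subspace, if there are any, span a proper flat. So (a) holds if $E^0\ne0$. Assume that $E^0=0$.

Let $E_j=\operatorname{span}(u_1,\dots,u_j)$. For a subspace $V\subset E'$, put

$$I(V)=\{j\mid V\cap E_j\ne V\cap E_{j-1}\},\qquad\deg V=\sum_{j\in I(V)}\ell_j.$$

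If $V'\subset V$, then $I(V')\subset I(V)$. A rational subspace $V$ has a basis $v_j\in u_j+E_{j-1}$, $j\in I(V)$, over $F$. Since $t^{\ell_1}\le\dots\le t^{\ell_d}$ in $C$, a triangular change of basis preserves (3.3). Thus

$$h_t\Big(\sum_{j\in I(V)}b_jv_j\Big)\asymp\max_{j\in I(V)}|b_j|\,t^{\ell_j}.\tag{3.8}$$

*Case 1. There is a rational $V\ne0$ such that $\deg V-\deg V'$ is negative on $C$ for every rational $V'\subsetneq V$.*

We claim that eventually every function in $V$ vanishes at every integer point of $K(t)$. This gives (a).

Suppose the claim fails. Then there are $t_\nu=e^{s_\nu w_\nu}$, with $s_\nu\to\infty$ and $w_\nu$ in a compact subset of $C$, and integer points $x_\nu\in K(t_\nu)$ whose evaluation functionals $\xi_\nu\in V^*$ are nonzero. Choose a rational $V'\subsetneq V$ of largest dimension that is annihilated by $\xi_\nu$ for infinitely many $\nu$, and keep only those $\nu$.

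The $\xi_\nu$ take integer values on integer vectors, so they lie in a fixed lattice of rational points of $(V/V')^*$. The forms $\xi\mapsto\xi(v_j)$, $j\in I(V)\setminus I(V')$, are coordinates on this space, defined over $F$. By (3.8), $\xi_\nu(v_j)=O(t_\nu^{\ell_j})$. So $|\xi_\nu|$ grows at most exponentially in $s_\nu$. The product of the coordinates is $O(t_\nu^{\deg V-\deg V'})$, which decays exponentially.

By (S), a proper rational subspace of $(V/V')^*$ contains $\xi_\nu$ for infinitely many $\nu$. Its annihilator in $V$ is strictly larger than $V'$, and is not $V$ because $\xi_\nu\ne0$. This contradicts the choice of $V'$.

*Case 2. Some rational $V$ containing a nonconstant function has $\deg V=0$.*

The vectors $\ell_j$ are nonnegative, so $\ell_j=0$ for every $j\in I(V)$. Take a nonconstant $u\in V$ with integer coefficients. By (3.8), $|u|$ is eventually bounded on $K(t)$ by a fixed constant. The integer points therefore lie on finitely many fixed level sets of $u$, and (a) holds.

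*Case 3. Neither case applies.*

No rational subspace has negative degree on $C$, since a smallest one would fall under Case 1. So every rational $V$ containing a nonconstant function has positive degree on $C$. There are finitely many degrees. Given $W$, we can thus choose $\delta>0$ with $\deg V\cdot w\ge3d\delta$ for all such $V$ and all $w\in W$.

Suppose that (b) fails for this $\delta$, along $t_\nu=e^{s_\nu w_\nu}$. Take a direction of small width and add a suitable integer constant. This gives nonconstant affine functions $g_\nu$ with integer coefficients and $h_{t_\nu}(g_\nu)=O(e^{2\delta s_\nu})$. For large $\nu$ they lie in $E'$. Let $V$ be a rational subspace of least dimension containing $g_\nu$ for infinitely many $\nu$, and keep only those $\nu$.

By (3.8), the coordinates of $g_\nu$ in the basis $v_j$ are $O(e^{2\delta s_\nu}t_\nu^{-\ell_j})$. They grow at most exponentially, and their product is
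$$O(e^{2d\delta s_\nu}t_\nu^{-\deg V})=O(e^{-d\delta s_\nu}).$$
Now (S) contradicts the choice of $V$. So (b) holds. □

The last lemma is a standard consequence of the flatness theorem [8]. That theorem gives a constant $\omega$, depending only on $n$, such that every convex body of dimension at most $n$ and lattice width greater than $\omega$ has an interior integer point.

**Lemma 5.** *Let $0<\eta<1$, and let $K\subset\mathbb R^n$ be convex, with interior points and lattice width greater than $\omega/\eta$. Then every translate of $\eta K$ contains an integer point, and*
$$\#(K\cap\mathbb Z^n)\ge(1-\eta)^n\operatorname{vol}K.$$
*If $K$ is bounded and $K'\subset K$ is convex, then*

$$\#(K'\cap\mathbb Z^n)\le\operatorname{vol}K'+\big((1+\eta)^n-1\big)\operatorname{vol}K,\tag{3.9}$$

*where both volumes are $n$-dimensional.*

*Proof.* Fix a ball in $K$. Only finitely many integer forms have width at most $\omega/\eta+1$ on it. So a sufficiently large bounded convex part of $K$ already has lattice width greater than $\omega/\eta$. By flatness, every translate of $\eta K$ has an interior integer point. Hence $\eta K$ contains a measurable fundamental domain $D$ for $\mathbb Z^n$.

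For each $x\in(1-\eta)K$ there is a $z\in D$ such that $x+z$ is an integer point, and this point lies in $K$. Thus $(1-\eta)K\subset(K\cap\mathbb Z^n)-D$, which gives the lower bound.

The translates $x+D$, $x\in K'\cap\mathbb Z^n$, are disjoint subsets of $K'+\eta K$. Expanding $\operatorname{vol}(K'+\eta K)$ in mixed volumes and using their monotonicity gives (3.9). □

*Proof of Theorem 1.* We use induction on $n$. Take the arrangement of Lemma 3, and add the hyperplanes orthogonal to the nonzero sums of the $\ell_j$. Then Lemma 4 applies in each chamber.

If (b) holds, take the single flat $\mathbb R^n$. If (a) holds, identify each of the finitely many proper flats with some $\mathbb R^{n'}$, $n'<n$, by an affine map that matches the integer points. The restrictions of $K(t)$ are monotone families over $F$, and we repeat the construction on them. For $n=0$ there are no proper flats, so the process stops.

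Combine all the arrangements. In each resulting chamber, combine the lists of flats and delete any flat contained in another. Then (i) holds. On every remaining flat, Lemma 4(b) and the last assertions of Lemma 3 hold. Taking the smallest $\delta$, we obtain (ii) from Lemma 5.

If some $K_i(t)$ is eventually unbounded, its volume is infinite, and Lemma 5 gives $N(t)=\infty$. Otherwise $K_i(t)$ contains $(1+O(\eta))\operatorname{vol}K_i(t)$ integer points. For $j\ne i$, the set $K_i(t)\cap H_j$ has volume zero in $H_i$. By (3.9), it contains only $O(\eta)\operatorname{vol}K_i(t)$ integer points. This proves the equality in (3.1).

By Lemma 3, each $\operatorname{vol}K_i(t)$ is asymptotic to a monomial with positive coefficient. After we add hyperplanes to order these monomials, so is their sum. □

We can now check (2.1). If $|w_2|<w_1$, then (3.3) holds for the basis $1,\ x_1,\ \alpha x_1-x_2$, suitably ordered, with weights $1,\ t_1,\ t_2$. Since $\alpha$ is irrational, every nonconstant rational affine function has a nonzero $x_1$-coordinate in this basis. A subspace containing such a function has degree $(1,0)$ or $(1,1)$. So Case 3 applies, and $N(t)$ is asymptotic to the area. If $0<w_1<w_2$, then $K(t)$ is eventually a growing dilate of a fixed triangle.

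## 4. The Linear Case

For linear constraints, the arrangement does not depend on the data. In addition, a bounded number of feasible points nearly optimizes all objectives. This is an approximate form of the finiteness condition of Meyer and Qi.

**Theorem 2.** *Let $n\ge1$, and let $K(t)\subset\mathbb R^n$ be the projection of*
$$P(t)=\{(x,y)\mid A_1x+A_2y\le b+Bt\},$$
*where $B\ge0$ and all data lie in an admissible field.*

*(i) Theorem 1 holds with the arrangement*

$$(\mu-\mu')\cdot w=0,\qquad\mu\ne\mu'\in\mathbb Z^k_{\ge0},\quad|\mu|_1,\ |\mu'|_1\le n.\tag{4.1}$$

*In (3.1), $a$ is an integer vector with $|a|_1\le n$, and $c$ lies in the field generated by the data.*

*(ii) Suppose that the sets $P(t)$ are bounded, and fix a chamber with $r\ge1$. Let $S(t)=P(t)\cap(\mathbb Z^n\times\mathbb R^m)$, and let $\eta$ be as in Theorem 1. Eventually there is a subset of $S(t)$, of size bounded independently of $t$, that contains for every linear $f$ a point $z'$ with*

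$$f(z')-\min_{S(t)}f\le2\eta\Big(\max_{S(t)}f-\min_{S(t)}f\Big).$$

*Proof.* (i) We prove Lemma 3 directly in a chamber $C$ of (4.1). There every nonzero polynomial in $t$ of degree at most $n$ is asymptotic to one of its terms, and so eventually has constant sign.

Eliminate $y$. The feasibility of each basic solution, and the set of inequalities tight at it, are determined by the signs of affine functions of $t$. So eventually either $K(t)$ is empty, or
$$K(t)=\operatorname{conv}\{p_1(t),\dots,p_q(t)\}+G,$$
with a fixed cone $G$, fixed affine maps $p_i$, and fixed combinatorial type.

In the second case, $E^{\rm fin}$ consists of the functions whose linear part vanishes on $G$. Put $t_0=1$. For $u\in E^{\rm fin}$, write $u(p_i(t))=\sum_{l=0}^kt_l\lambda_{il}(u)$. We claim that

$$h_t(u)\asymp\max_{i,l}\,t_l|\lambda_{il}(u)|,\tag{4.2}$$

with both sides vanishing together. The upper bound on $h_t(u)$ is clear. For $l\ge1$, obtain $t'$ from $t$ by halving $t_l$. Eventually $p_i(t')\in K(t')\subset K(t)$. Subtracting the values of $u$ at $p_i(t)$ and $p_i(t')$ gives $t_l|\lambda_{il}(u)|\le4h_t(u)$. The bound for $l=0$ then follows from $|u(p_i(t))|\le h_t(u)$.

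By (4.2), $E^0(t)$ is eventually constant. If it is zero, choose a basis of $(E')^*$ greedily from the $\lambda_{il}$, in order of decreasing $t_l$. Every other $\lambda_{il}$ is a combination of chosen forms of at least its own weight. The dual basis therefore satisfies (3.3), and each $\ell_j$ is zero or a unit vector.

Since $h_t(1)=1$, at least one $\ell_j$ is zero. So every sum of the $\ell_j$ is a nonnegative integer vector of $1$-norm at most $n$, and Lemma 4 needs no further hyperplanes. The same argument applies to the restriction to any flat.

When $K_i(t)$ is bounded, a fixed triangulation shows that its volume is eventually a polynomial in $t$ of degree at most $n$, with coefficients in the field of the data. The sum of these polynomials is asymptotic to one of its terms. This proves (i).

(ii) Let $P_i(t)=P(t)\cap(H_i\times\mathbb R^m)$. These polytopes have boundedly many vertices. For each vertex $z$, choose a feasible point $z'$ as in (3.2).

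Given $f$, choose $i$ so that $P_i(t)$ contains a minimizer of $f$ on $S(t)$. Let $z$ be a vertex minimizing $f$ on $P_i(t)$. Let $\Delta_i$ and $\Delta$ be the ranges of $f$ on $P_i(t)$ and $S(t)$. Then $f(z')\le\min_{S(t)}f+\eta\Delta_i$. Applying (3.2) also at a maximizing vertex gives $\Delta\ge(1-2\eta)\Delta_i$. The claim follows once $\eta\le1/4$. □

## 5. Computing the Description

The known proofs of the Subspace Theorem are ineffective, and we obtain no bound on the threshold $s_0$. The description itself can nevertheless be found.

**Theorem 3.** *Given a monotone family over the real algebraic numbers, one can compute an arrangement as in Theorem 1. For each chamber, one can compute the flats $H_i$, the alternative that holds in (iii), and the exponent $a$.*

*Proof.* The arrangement and the set $\mathcal L$ in Lemma 2 come from computable degree bounds. For a given function and chamber, quantifier elimination along rational rays determines the alternative and the exponent. It also determines $E^0$ and $E^{\rm fin}$.

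The integer points of an algebraic affine subspace are found by expanding its equations in a basis of a number field and solving the resulting rational system. Any basis satisfying (3.7) satisfies (3.3). Since (3.7) is a first-order statement, such a basis can be found by enumerating algebraic bases. In Case 2 of Lemma 4, $h_t(u)$ has a finite limit by Lemma 2. This limit is computable along a ray, and any larger constant serves as the bound.

It remains to decide among the three cases of Lemma 4 and to find $V$. We use the Galois averaging argument of [7]. Fix an integer vector $w^0\in C$, and put $a_j=\ell_j\cdot w^0$. For a complex subspace $V\subset E'\otimes\mathbb C$, define

$$\rho(V)=a_d\dim V-\sum_{j<d}(a_{j+1}-a_j)\dim\big(V\cap(E_j\otimes\mathbb C)\big).$$

For rational $V$ this equals $\deg V\cdot w^0$. The dimension of the intersection with a fixed subspace is supermodular, so
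$$\rho(V+V')+\rho(V\cap V')\le\rho(V)+\rho(V').$$

Let $\bar\rho$ be the average of the corresponding functions over the finitely many Galois conjugates of the flag $(E_j)$. It is submodular, takes finitely many values, and agrees with $\rho$ on rational subspaces. Its minimizers are closed under sums and intersections. So there are a smallest minimizer $V_-$ and a largest minimizer $V_+$.

The function $\bar\rho$ is invariant under all automorphisms of $\mathbb C$. Hence $V_-$ and $V_+$ are invariant, and therefore rational. Each is characterized by a first-order statement over $\mathbb C$ with algebraic constants. So each can be found by enumerating rational subspaces and testing that statement.

If $V_-\ne0$, Case 1 applies with $V=V_-$. Otherwise the minimum of $\bar\rho$ is zero. Then Case 2 applies with $V=V_+$ if $V_+$ contains a nonconstant function, and Case 3 applies if it does not. □

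## 6. Efficient and Near-Optimal Solutions

Throughout this section, the data of $(M_t)$ lie in an admissible field $F$. First regard $g_1,\dots,g_k$ as objectives. The attainable region, on a logarithmic scale, is
$$\Omega=\{w\in\mathbb R^k\mid (M_{e^w})\text{ is feasible}\}.$$
Without integer variables, the polyhedrality of its limit set is a case of Alessandrini's theorem [1]. With them, the set of feasible $t$ need not be semialgebraic. Write $\mathbf 1=(1,\dots,1)$.

**Corollary 1.** *There is a finite union $\Sigma$ of closed rational polyhedral cones such that, for every $\varepsilon>0$ and all $w$ of sufficiently large norm,*

$$w\in\Sigma\ \Rightarrow\ w+\varepsilon|w|\mathbf 1\in\Omega,\qquad\quad w\in\Omega\ \Rightarrow\ w+\varepsilon|w|\mathbf 1\in\Sigma.$$

*For algebraic data, $\Sigma$ is computable.*

*Proof.* Let $\Sigma$ be the union of the closures of the chambers with $r\ge1$. If $w'$ lies in a chamber, then for all large $s$ we have $sw'\in\Omega$ exactly when $w'\in\Sigma$. Since $\Omega$ is closed under increasing coordinates, so is $\Sigma$.

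By compactness, there is a finite set $W$ of points in chambers such that every unit vector $v$ satisfies $v<w'<v+\varepsilon\mathbf 1$ for some $w'\in W$. Write $w=sv$ with $s$ large. If $w\in\Sigma$, then $w'\in\Sigma$, so $sw'\in\Omega$. If $w\in\Omega$, then $sw'\in\Omega$, so $w'\in\Sigma$. Increasing coordinates gives both implications. Computability follows from Theorem 3. □

Next we count the approximate solutions of a problem that may have no exact one. Let $f$ be quasiconvex on $X$ and semialgebraic over $F$. Suppose that its infimum $v$ on $S=X\cap(\mathbb Z^n\times\mathbb R^m)$ is finite. Let $N_\sigma(R)$ be the number of integer parts $x$ of points $z\in S$ with
$$\|z\|_\infty\le R,\qquad f(z)\le v+R^{-\sigma}.$$

**Corollary 2.** *Finitely many rational numbers divide $(0,\infty)$ into open intervals with the following property. On each interval, either $N_\sigma(R)=0$ for every $\sigma$ and all large $R$, or*
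$$N_\sigma(R)\sim c\,R^{a_1-a_2\sigma}\qquad(R\to\infty),$$
*where $c>0$ and $a_1,a_2\in\mathbb Q_{\ge0}$ are constant on the interval. For a linear program, $a_1$ and $a_2$ are integers, and the dividing points can be taken to be the fractions $p/q$ with $1\le p,q\le n$.*

*Proof.* Theorems 1 and 2 give the result with $w=(1,-\sigma)$, once we know that $v\in F$. We prove this by induction on $n$.

Let $K_\lambda$ be the projection of $\{z\in X\mid f(z)\le\lambda\}$, and suppose that $v\notin F$. Then every property of $\lambda$ that is semialgebraic over $F$ is constant near $v$. In particular, the nested sets $K_\lambda$ have constant dimension near $v$, and hence a constant nonempty affine hull. For $n=0$ this contradicts the definition of $v$. If the hull is proper, its integer points lie in a proper flat, and induction gives $v\in F$.

Otherwise some $K_{\lambda_0}$ with $\lambda_0<v$ contains a ball. For $\lambda_0\le\lambda<v$, the set $K_\lambda$ has no integer point. By Lemma 5, it has width at most $\omega+1$ in some integer direction. The ball leaves only finitely many candidates, and the sets are nested, so one direction serves for all $\lambda<v$. It therefore also serves for some $\lambda>v$. Hence $v$ is the least of the infima on finitely many proper flats, and induction again gives $v\in F$. This contradiction completes the proof. □

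## 7. An Open Question

Theorem 1 gives no formula on the hyperplanes of the arrangement, and Section 2 shows that $N$ can oscillate there. Consider a linear family as in Theorem 2, with bounded $K(t)$, and a rational vector $w$ on one of these hyperplanes. Is there always a number $a$ such that $e^{-as}N(e^{sw})$ has a limiting distribution, for $s$ uniform in $[0,T]$ and $T\to\infty$, which is not concentrated at zero unless the feasible values of $s$ have density zero?

For the example of Section 2 with $\alpha$ of degree at least three, this concerns the statistics of the continued fraction of $\alpha$ and appears to be difficult. For almost all real data it may be accessible by ergodic methods.
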